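# A short proof of the rate of convergence for constraint decomposition methods

Claude

*Autonomous unpublished manuscript*

**Summary.** Tai (Numer. Math. 93, 2003) estimated the linear rate of convergence of a parallel and a sequential constraint decomposition algorithm in a reflexive Banach space. His theorem assumes that the functional is differentiable and strongly convex with constant $\kappa$, that the convex constraint set has a stable decomposition with constant $C_1$, and that a strengthened Cauchy–Schwarz inequality holds with constant $C_2$. We prove the theorem, under the same assumptions, by one chain of inequalities that serves both algorithms. The relaxation parameter has its original range: $0<\alpha\le 1/m$ for the parallel algorithm with $m$ subproblems, and $0<\alpha\le1$ for the sequential one. The proof gives the energy reduction factor $1-\alpha\min\{1,\kappa/(C_1C_2)\}^2$, which is smaller than the original factor.

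*Mathematics Subject Classification:* 65N55, 65J15, 65K10

## 1 Introduction

In this note, we give a short proof of the main convergence theorem of Tai [10, Theorem 1]. The theorem concerns the minimization of a strongly convex functional over a sum of convex sets by solving one subproblem on each summand. It reduces the analysis of several domain decomposition and multigrid methods for obstacle problems to the estimation of two constants.

The algorithms grew out of the unconstrained methods of [11,12] and were developed further in [5,2]. Other analyses are available for special cases and for related methods. Chen, Hu and Wise [3, Sect. 3] give a simplified proof for the sequential method in a Hilbert space, without constraints or relaxation. Park [8] treats parallel methods, including constraint decomposition, by interpreting them as gradient methods. Both [1] treats two blocks, and Jiang, Park and Xu [6] treat randomly chosen subproblems. Closest to this note is the recent work of Park [9], which characterizes the contraction factor of sequential methods in a Hilbert space when the smooth part of the functional is quadratic. The only proof known to us that covers the whole of Tai's statement is the original one.

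That proof bounds the energy error at an auxiliary point, the sum of the unrelaxed local solutions. Each local minimizer is joined to this point by a path, and the two algorithms need different paths. The norms that appear are converted into energy differences, and the estimate is transferred to the new iterate. Finally, a recursive inequality is solved and a free parameter is optimized. The contributions of this note are the following.

- We compare all derivatives with the derivative at the old iterate. The auxiliary point, the specially constructed paths, the recursion and the optimization are then unnecessary. The squared norms of the corrections cancel inside a single chain of inequalities.
- The two algorithms, with all their admissible relaxation parameters, are treated together. They differ only in one application of convexity.
- The rate improves. When $C_1C_2\ge\kappa$, the fraction of the energy error that one iteration is guaranteed to remove is more than four times the fraction in [10].

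Several ingredients are borrowed. The convexity step and the telescoping of derivatives are standard in [10,11,12]. Testing with a point on the segment from the iterate to the solution is a familiar device for gradient and block methods; see Nesterov [7], [1, Theorem 4.1] and [6, Lemma 3.3, Theorem 3.12]. The last two works also cancel the quadratic remainder by strong convexity. In the quadratic setting, the proof of [9, Proposition 3.4] already combines an expansion about the old iterate, a scaled decomposition and Young's inequality. What we add is an arrangement of these ideas that needs no quadratic identities and covers relaxation and both algorithms at once.

The assumptions and the algorithms are recalled in Sect. 2. Section 3 contains the theorem and its proof, which uses no result of [10]. An obstacle problem is given as an illustration in Sect. 4.

## 2 The minimization problem and the two algorithms

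### 2.1 The minimization problem

Let $V$ be a real reflexive Banach space with norm $\|\cdot\|$ and duality pairing $\langle\cdot,\cdot\rangle$. Let $K\subset V$ be nonempty, closed and convex. The problem is

$$\min_{v\in K}F(v).\tag{1}$$

We are given closed subspaces $V_i\subset V$ and closed convex sets $K_i\subset V_i$ with

$$V=\sum_{i=1}^mV_i,\qquad K=\sum_{i=1}^mK_i.\tag{2}$$

The functional $F:V\to\mathbb R$ is convex and Gâteaux differentiable, and for some $\kappa>0$,

$$\langle F'(y)-F'(x),y-x\rangle\ge\kappa\|y-x\|^2,\qquad\forall x,y\in V.\tag{3}$$

By (3), the function $g(t)=F(x+t(y-x))$ satisfies $g'(t)\ge g'(0)+\kappa t\|y-x\|^2$ for $t\ge0$. Integration over $[0,1]$ gives

$$F(y)-F(x)\ge\langle F'(x),y-x\rangle+\frac\kappa2\|y-x\|^2,\qquad\forall x,y\in V.\tag{4}$$

Thus $F$ is strictly convex, coercive and lower semicontinuous. Such a functional has a unique minimizer on every nonempty closed convex subset of a reflexive space [4, Chap. II]. Hence (1) and all the subproblems below are uniquely solvable. The solution of (1) is denoted by $u^*$.

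### 2.2 Conditions on the decomposition

The following are conditions (7) and (8) of [10]. The first requires a constant $C_1>0$ and maps $R_i:K\to K_i$, possibly nonlinear, such that

$$v=\sum_{i=1}^mR_iv,\qquad\Big(\sum_{i=1}^m\|R_iu-R_iv\|^2\Big)^{1/2}\le C_1\|u-v\|,\qquad\forall u,v\in K.\tag{5}$$

The second requires a constant $C_2>0$ such that

$$\sum_{i=1}^m\sum_{j=1}^m\big|\langle F'(y_{ij}+p_i)-F'(y_{ij}),q_j\rangle\big|\le C_2\Big(\sum_{i=1}^m\|p_i\|^2\Big)^{1/2}\Big(\sum_{j=1}^m\|q_j\|^2\Big)^{1/2}\tag{6}$$

for all $y_{ij}\in V$, $p_i\in V_i$ and $q_j\in V_j$.

### 2.3 The algorithms

Each algorithm takes an iterate $u\in K$ and returns the next iterate $w\in K$.

**Algorithm 1** (parallel). *Let $\alpha\in(0,1/m]$.*

1. *For $i=1,\dots,m$ independently, compute*
$$\hat w_i=\operatorname*{arg\,min}_{v_i\in K_i}F\Big(v_i+\sum_{j\ne i}R_ju\Big).$$
2. *Return $w=(1-\alpha)u+\alpha\sum_{i=1}^m\hat w_i$.*

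**Algorithm 2** (sequential). *Let $\alpha\in(0,1]$.*

1. *For $i=1,\dots,m$ in turn, compute*
$$\hat w_i=\operatorname*{arg\,min}_{v_i\in K_i}F\Big(\sum_{j<i}w_j+v_i+\sum_{j>i}R_ju\Big),\qquad w_i=(1-\alpha)R_iu+\alpha\hat w_i.$$
2. *Return $w=(1-\alpha)u+\alpha\sum_{i=1}^m\hat w_i$.*

## 3 Convergence analysis

Put $\beta=0$ for Algorithm 1 and $\beta=\alpha$ for Algorithm 2, and define

$$e_i=\hat w_i-R_iu,\qquad x_0=u,\qquad x_i=x_{i-1}+\beta e_i,\qquad z_i=x_{i-1}+e_i.$$

In both algorithms, the $i$th subproblem minimizes $F$ over the convex set $x_{i-1}+(K_i-R_iu)$, and the minimizer is $z_i$. Moreover, $w=u+\alpha\sum_ie_i$.

**Theorem 1** *Assume (3), (5) and (6), and let $\theta=\min\{1,\kappa/(C_1C_2)\}$. For every $u\in K$, Algorithms 1 and 2 satisfy*

$$F(w)-F(u^*)\le(1-\alpha\theta^2)\big(F(u)-F(u^*)\big).\tag{7}$$

*In particular, they satisfy the estimate of [10, Theorem 1],*

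$$F(w)-F(u^*)\le\Big(1-\frac{\alpha}{(\sqrt{1+C^*}+\sqrt{C^*})^2}\Big)\big(F(u)-F(u^*)\big),\qquad C^*=\frac{2C_2}{\kappa}+\Big(\frac{C_1C_2}{\kappa}\Big)^2.\tag{8}$$

*Proof.* Write

$$d_i=\theta^2(R_iu^*-R_iu),\qquad E=\Big(\sum_{i=1}^m\|e_i\|^2\Big)^{1/2},\qquad r=\|u^*-u\|.$$

Since $\theta\le1$ and $K_i$ is convex, $R_iu+d_i\in K_i$. So $x_{i-1}+d_i$ is admissible in the $i$th subproblem, and the derivative of $F$ at the minimizer $z_i$ towards this point is nonnegative. That is,

$$\langle F'(z_i),e_i\rangle\le\langle F'(z_i),d_i\rangle.\tag{9}$$

Next, the convexity of $F$ gives

$$F(w)-F(u)\le\alpha\sum_{i=1}^m\big(F(z_i)-F(x_{i-1})\big).\tag{10}$$

For Algorithm 1, apply it to $w=(1-\alpha m)u+\alpha\sum_iz_i$ and note that $x_{i-1}=u$. For Algorithm 2, apply it to $x_i=(1-\alpha)x_{i-1}+\alpha z_i$, sum over $i$, and note that $x_m=w$.

To replace $F'(z_j)$ by $F'(u)$, we telescope along $x_0,\dots,x_j,z_j$:

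$$\begin{aligned}
\sum_{j=1}^m\langle F'(z_j)-F'(u),d_j\rangle
&=\sum_{j=1}^m\sum_{i=1}^j\langle F'(x_i)-F'(x_{i-1}),d_j\rangle+\sum_{j=1}^m\langle F'(z_j)-F'(x_j),d_j\rangle\\
&\le\big(\beta+(1-\beta)\big)\,C_2E\Big(\sum_{j=1}^m\|d_j\|^2\Big)^{1/2}\\
&\le C_1C_2\theta^2Er\;\le\;\kappa\theta Er.
\end{aligned}\tag{11}$$

Here the double sum is bounded by (6) with $y_{ij}=x_{i-1}$, $p_i=\beta e_i$, $q_j=d_j$, keeping the terms $i\le j$. The single sum is bounded by (6) with $y_{ij}=x_i$, $p_i=(1-\beta)e_i$, $q_j=d_j$, keeping the terms $i=j$. The last line uses (5) and the definition of $\theta$.

As $\sum_id_i=\theta^2(u^*-u)$ by (5), we obtain

$$\begin{aligned}
\frac{F(w)-F(u)}{\alpha}
&\le\sum_{i=1}^m\langle F'(z_i),e_i\rangle-\frac\kappa2E^2&&\text{(by (10), and (4) with }x=z_i,\ y=x_{i-1})\\
&\le\theta^2\langle F'(u),u^*-u\rangle+\kappa\theta Er-\frac\kappa2E^2&&\text{(by (9) and (11))}\\
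&\le\theta^2\Big(\langle F'(u),u^*-u\rangle+\frac\kappa2r^2\Big)&&\text{(since }(E-\theta r)^2\ge0)\\
&\le\theta^2\big(F(u^*)-F(u)\big)&&\text{(by (4) with }x=u,\ y=u^*).
\end{aligned}$$

This is (7). Estimate (8) follows because $(\sqrt{1+C^*}+\sqrt{C^*})^2\ge1+4C^*>1+4(C_1C_2/\kappa)^2\ge\theta^{-2}$. □

*Remark 1.* It is noted in [10, Sect. 2.2] that the constants need only be uniform on bounded sets. The proof above covers this case too. Let $L=\{v\in K:F(v)\le F(u)\}$, a convex set that contains $u^*$ and is bounded when $F$ is coercive. The points $x_i$ and $z_i$ belong to $K$ by (2). Also $F(z_i)\le F(x_{i-1})$, and $x_i$ lies on the segment from $x_{i-1}$ to $z_i$. By induction, all these points belong to $L$, and then so does $w$. Hence (3) and (5) are used only on $L$, and (6) only with $y_{ij},\,y_{ij}+p_i\in L$. Constants that are valid on the initial level set therefore serve for all iterations.

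## 4 An illustration for the obstacle problem

Since the assumptions are unchanged, any bounds for $C_1$ and $C_2$ established for the original theorem can be inserted into (7). As an example, we take the continuous form of the one-level decomposition in [10, Sect. 5.2]; see also [2, Sect. 3].

Let $\Omega$ be a bounded domain, let $V=H_0^1(\Omega)$ with $\|v\|=\|\nabla v\|_{L^2}$, and let $C_P$ be the Poincaré constant, so that $\|v\|_{L^2}\le C_P\|v\|$. For $f\in V'$ and $\psi\in H^1(\Omega)$, set

$$F(v)=\tfrac12\|v\|^2-\langle f,v\rangle,\qquad K=\{v\in V: v\ge\psi\text{ a.e.}\},$$

and assume that $K$ is nonempty. Then $\kappa=1$, and the Cauchy–Schwarz inequality gives (6) with $C_2=m$.

Suppose that open sets $\Omega_1,\dots,\Omega_m$ cover $\Omega$. Suppose also that there are Lipschitz functions $\chi_i\ge0$, vanishing outside $\Omega_i$, with $\sum_i\chi_i=1$ and $|\nabla\chi_i|\le1/\delta$. Define

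$$V_i=\{v\in V:v=0\text{ a.e. outside }\Omega_i\},\qquad K_i=\{v\in V_i:v\ge\chi_i\psi\text{ a.e.}\},\qquad R_iv=\chi_iv.$$

Then (2) holds. Since $\sum_i\chi_i^2\le1$, we have $\sum_i|\nabla(\chi_iv)|^2\le2|\nabla v|^2+2m\delta^{-2}v^2$. So (5) holds with $C_1^2=2(1+mC_P^2\delta^{-2})$. For both algorithms and $u\ne u^*$, Theorem 1 yields

$$\frac{F(w)-F(u^*)}{F(u)-F(u^*)}\le1-\frac{\alpha}{2m^2(1+mC_P^2\delta^{-2})}.$$

## 5 Conclusion

Under conditions (3), (5) and (6), Tai's convergence theorem follows from testing each subproblem with a short step towards the solution, telescoping along the computed points, and completing one square. The argument covers the parallel and the sequential algorithm together and gives a smaller reduction factor. Estimating $C_1$ and $C_2$ for two-level and multigrid finite element decompositions is a separate task. It is the subject of [10, Sects. 4 and 5], whose results are neither used nor reproved here.
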